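\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[english]{babel}
\usepackage[margin=2.8cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Truthful Location of Any Number of Public Facilities\\ on a Line through Unequal Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner must locate $k$ public facilities on a line without knowing where individuals live. When qualities are fixed and $k\geq 3$, it is known that no deterministic, anonymous and strategy-proof mechanism approximates the optimum within any finite factor. We show that this impossibility disappears if the planner can lower the quality of each facility, by an amount worth up to the cost of the longest trip, and individuals have a common and known quality valuation. For every $k\geq2$, and for quadratic or linear transportation costs, we construct such a mechanism in which the largest individual cost, lost quality included, is within a factor of the optimum that depends only on $k$. For the total cost the factor is linear in the size of the population, which is unavoidable if individuals can submit several reports. With two facilities and without anonymity, the method extends to trees (linear costs) and to Euclidean spaces (quadratic costs).
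\end{abstract}

\section{Introduction}

We consider a government that has to open $k$ schools along a road and must ask families where they need them. Each family will attend the school it likes best, and it will misreport its location if this brings a school closer. Giovanniello and Tonin (2020) pointed out that such a government has a second decision to take, namely the quality of each school. In their model there are two facilities and the planner knows the distribution of the population. They found that unequal qualities can be optimal even though everybody values quality in the same way. We ask what the choice of qualities can do for a planner who does not know where individuals are.

Without this choice the situation is bleak. Fotakis and Tzamos (2014) proved that, with three or more facilities on the real line, every deterministic and anonymous mechanism that induces truthful reports is worse than the optimum by an arbitrarily large factor on some profiles. This holds even with only $k+1$ individuals. It is not clear that qualities can help. A quality is public, since it is the same for all the users of a facility and nobody can be excluded from it. The planner thus has only $k$ new instruments with which to discipline an arbitrary number of individuals.

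Our main result is that these $k$ instruments suffice. We first take the utility function of Giovanniello and Tonin, which is linear in quality and quadratic in distance. Unlike them, we give each facility its own quality ceiling instead of pooling the resources, and we let the planner stay below the ceiling by an amount worth up to the cost of the longest trip. For every $k\geq2$ we construct a deterministic and anonymous mechanism on the line in which nobody gains by lying, even by submitting several reports. The cost of the worst-off individual, counting both travel and lost quality, is within a factor of the full-information optimum that depends only on $k$. We then obtain the same result for linear transportation costs, with the factor $2^k-2$. For three facilities, the factor therefore falls from infinity to $6$. Our bounds grow at least exponentially in $k$, and we do not claim that they are optimal.

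The intuition is the following. With fixed qualities, an individual who nearly deserves a facility of his own exaggerates slightly and obtains it for free. Lowering the quality of that facility makes him pay for it. The difficulty is that all its other users pay the same price, and none of them must be able to reduce it. We build, for each individual, a cost schedule that depends only on the reports of the others. We then show that $k$ facilities are enough to implement all these schedules at once.

We also consider two facilities outside the line. Fotakis and Tzamos (2014) proved that on a star, with fixed qualities, no deterministic strategy-proof mechanism achieves a finite factor, whether anonymous or not. With qualities, a non-anonymous mechanism achieves the factor $6$ on every tree under linear costs, and the factor $47D$ in $\R^D$ under quadratic costs.

The revelation of preferences for local public goods has been a central concern since Tiebout (1956), and Cremer et al.\ (1985) brought the location of public facilities into spatial economics. Strategy-proof location of one facility goes back to Moulin (1980). Procaccia and Tennenholtz (2013) introduced the approximation approach. They showed that placing two facilities at the extreme reports achieves the factor $2$ for the largest distance, and our mechanisms on the line reduce to theirs when $k=2$. For more facilities the literature has mainly turned to lotteries (see Lu et al., 2010; Fotakis and Tzamos, 2016; Aziz et al., 2026; Jia, 2026). Immunity to multiple reports was studied in location problems by Todo et al.\ (2011).

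Degrading quality to screen individuals is an old idea (Mussa and Rosen, 1978), as is counting the resulting waste in welfare (Hartline and Roughgarden, 2008). In those models each type of individual can be given different terms. Ma et al.\ (2023) consider facilities with entrance fees, but the fee is an exogenous function of the location. Mechanisms that may place a facility outside the space where individuals live are considered by Gomes et al.\ (2026) and Nguyen et al.\ (2026), and our first theorem has a corollary for that setting. We are not aware of earlier work that uses facility qualities to overcome the impossibility results above.

Section 2 sets out the model. Sections 3 and 4 treat quadratic and linear transportation costs on the line. Section 5 deals with trees and Euclidean spaces, and Section 6 lists some open questions. Two lemmas are proved in the Appendix.

\section{Mathematical model}

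There are $n$ individuals with privately known locations $t_1,\dots,t_n$ in a metric space $(X,d)$. Until Section 5, $X=\R$. A configuration consists of $k\geq 2$ facilities, each with a location $x_j\in X$ and a quality $q_j\leq\bar q$. Every individual uses the facility he prefers. An individual located in $t$ who uses facility $j$ obtains
\[
\theta q_j-d(t,x_j)^p,
\]
where $p\in\{1,2\}$ and the quality valuation $\theta>0$ is common and known.

We call $c_j=\theta(\bar q-q_j)\geq0$ the \emph{shortfall} of facility $j$.\footnote{A shortfall can also be read as a charge paid by every user of the facility. Our bounds count it as a pure loss, so they remain valid if the revenue has a social value.} The utility of an individual in $t$ is then $\theta\bar q-f(t)$, where
\[
f(t)=\min_j\,\{c_j+d(t,x_j)^p\}
\]
is his \emph{cost}. The \emph{maximum cost} of a configuration is $\max_i f(t_i)$ and its \emph{total cost} is $\sum_i f(t_i)$. Minimizing them amounts to maximizing egalitarian and utilitarian welfare respectively. A fully informed planner would set all shortfalls to zero.

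In all our mechanisms, no shortfall exceeds the transportation cost between the two most distant reports. Thus, if reports lie in $[0,1]$ and $\theta\bar q\geq1$, all qualities are nonnegative.

A \emph{mechanism} assigns a configuration to each finite list of reports. All our mechanisms are deterministic. A mechanism is \emph{anonymous} if the order of the reports is irrelevant. It is \emph{strategy-proof} if no individual can lower his true cost by changing his report, whatever the others report. It is \emph{false-name-proof} if he cannot do so even by replacing his report with several reports. It has \emph{ratio} $\rho$ for an objective if, under truthful reports, the objective never exceeds $\rho$ times its minimum over all configurations. Ratio $\rho$ for the maximum cost implies ratio $n\rho$ for the total cost.

We shall verify incentives through a version of the familiar principle that each individual should face a schedule that he cannot influence.

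\begin{remark}\label{menu}
Suppose that to every finite set $T\subset X$ we associate a function $G_T:X\to[0,\infty)$ such that
\begin{itemize}
\item[(P1)] $G_T\leq G_{T'}$ whenever $T\subseteq T'$;
\item[(P2)] $G_{T\cup\{t\}}(t)=G_T(t)$ for every $t\in X$;
\item[(P3)] if $T\neq\emptyset$, there is a configuration whose cost function $f_T$ satisfies $f_T\geq G_T$ on $X$ and $f_T=G_T$ on $T$.
\end{itemize}
Then the mechanism that selects this configuration when the set of reports is $T$ is anonymous and false-name-proof. Indeed, consider an individual in $t$ and let $T_0$ be the set of the reports of the others. The truth costs him $G_{T_0\cup\{t\}}(t)=G_{T_0}(t)$. Any deviation produces a set $T'\supseteq T_0$ and costs him $f_{T'}(t)\geq G_{T'}(t)\geq G_{T_0}(t)$.
\end{remark}

\section{Truthful provision}

Fix a finite set $T\subset\R$ and a parameter $\kappa>0$. If $E$ is a finite union of compact intervals whose connected components have lengths $l_1,\dots,l_r$, let
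\[
N(E)=(l_1^p+\dots+l_r^p)^{1/p},\qquad N(\emptyset)=0.
\]
Starting from $A_0\equiv+\infty$, define for $j=1,\dots,k$
\begin{equation}\label{left}
S_j=\bigcup_{u\in T}\,[u,\;u+\kappa A_{j-1}(u)],\qquad A_j(t)=N\bigl(S_j\cap(-\infty,t]\bigr).
\end{equation}
We call $[u,u+\kappa A_{j-1}(u)]$ the \emph{shadow} of $u$ at level $j$. At level $1$ it is the half-line $[u,\infty)$. Symmetrically, starting from $B_0\equiv+\infty$, define
\begin{equation}\label{right}
S'_j=\bigcup_{u\in T}\,[u-\kappa B_{j-1}(u),\;u],\qquad B_j(t)=N\bigl(S'_j\cap[t,\infty)\bigr).
\end{equation}

The number $A_j(t)$ measures how hard it is to serve $t$ and all the reports on its left with $j$ facilities, and $B_j(t)$ does the same on the right. The $j$-th facility from the left is the $m$-th from the right, where throughout the paper
\[
m=k+1-j.
\]
We say that a point $t$ \emph{fits} the index $j\in\{1,\dots,k\}$ if
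\begin{equation}\label{fit}
B_m(t)<\kappa A_{j-1}(t)\qquad\text{and}\qquad A_j(t)\leq\kappa B_{m-1}(t).
\end{equation}
The first inequality is automatic for $j=1$, and the second for $j=k$.

Our main result concerns quadratic transportation costs.

\begin{theorem}\label{quadratic}
Let $X=\R$, $p=2$ and $k\geq2$. There is an anonymous and false-name-proof mechanism with ratio
\[
\rho_k=\frac{4}{k-1}\Bigl(\bigl(1+\sqrt{k-1}\bigr)^{k-1}-1\Bigr)^2
\]
for the maximum cost, and hence with ratio $n\rho_k$ for the total cost. Its shortfalls never exceed the squared distance between the extreme reports.
\end{theorem}

The length of a shadow reflects the alternative available to the individual who casts it. If the first $j-1$ facilities serve him well, his shadow at level $j$ is short and he has little effect on facility $j$. This keeps costs within a bounded factor of the optimum. If he needs facility $j$, his shadow is long enough to reach all its users on his right. Hence all the users of facility $j$ lie in one component of $S_j$ and in one component of $S'_m$. On these components $A_j^2$ and $B_m^2$ are parabolas, and a weighted average of the two is exactly the cost of using one facility of suitable location and quality.

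\begin{proof}
Take $\kappa=\sqrt{k-1}$ and $\lambda_j=\frac{k-j}{k-1}$ for $j=1,\dots,k$. Note that $\lambda_j\in[0,1]$, $\lambda_j+\lambda_m=1$ and $\lambda_j-\lambda_{j+1}=\kappa^{-2}$. Define
\[
H_j(t)=\lambda_jA_j(t)^2+\lambda_mB_m(t)^2,\qquad G_T(t)=\min_{1\leq j\leq k}H_j(t).
\]
Properties (P1) and (P2) follow from Lemma \ref{shadows}(i) in the Appendix. It remains to construct the configuration required by (P3) and to bound its cost.

We first divide the reports into groups. Let $T_j$ be the set of reports $t\in T$ for which $j$ is the smallest index minimizing $H_j(t)$. We claim that every $t\in T_j$ fits $j$. If $j\geq2$, the inequality $B_{m+1}\leq B_m$ gives, at the point $t$,
\[
0<H_{j-1}-H_j=\lambda_{j-1}A_{j-1}^2-\lambda_jA_j^2+\lambda_{m+1}B_{m+1}^2-\lambda_mB_m^2\leq A_{j-1}^2-\kappa^{-2}B_m^2 .
\]
If $j\leq k-1$, the inequality $A_{j+1}\leq A_j$ gives
\[
0\leq H_{j+1}-H_j=\lambda_{j+1}A_{j+1}^2-\lambda_jA_j^2+\lambda_{m-1}B_{m-1}^2-\lambda_mB_m^2\leq B_{m-1}^2-\kappa^{-2}A_j^2 .
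\]
These are the two inequalities in (\ref{fit}).

We next give a facility to each nonempty group. By Lemma \ref{cohesion}, $T_j$ lies in a single component of $S_j$ and in a single component of $S'_m$. Let $a$ be the left endpoint of the former and $b$ the right endpoint of the latter. Facility $j$ has location and shortfall
\[
x_j=\lambda_ja+\lambda_mb,\qquad c_j=\lambda_j\lambda_m(b-a)^2+\lambda_jA_j(a)^2+\lambda_mB_m(b)^2 .
\]
By Lemma \ref{shadows}(iii), for every $t\in\R$,
\begin{equation}\label{touch}
H_j(t)\leq\lambda_j\bigl(A_j(a)^2+(t-a)^2\bigr)+\lambda_m\bigl(B_m(b)^2+(t-b)^2\bigr)=c_j+(t-x_j)^2,
\end{equation}
with equality for $t\in T_j$. If $T_j$ is empty, let facility $j$ be a copy of the facility of the first nonempty group.

By (\ref{touch}), using any facility costs at least $G_T(t)$ at every point $t$. A report $t\in T_j$ pays exactly $H_j(t)=G_T(t)$ at facility $j$. This proves (P3), so the mechanism is anonymous and false-name-proof by Remark \ref{menu}. Moreover, for $t\in T_j$ we have $A_j(t)\leq t-\min T$ and $B_m(t)\leq\max T-t$. Therefore $c_j\leq H_j(t)\leq(\max T-\min T)^2$.

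We finally bound the cost. Let $\ell$ be the smallest number such that $T$ can be covered by $k$ closed intervals of length $\ell$. The optimal maximum cost is $(\ell/2)^2$. Number these intervals $I_1,\dots,I_k$ from left to right and consider a report $t\in I_j$. The intervals $I_1,\dots,I_j$ cover $T\cap(-\infty,t]$, and the $m$ intervals $I_j,\dots,I_k$ cover $T\cap[t,\infty)$. Lemma \ref{shadows}(iv) then gives
\begin{equation}\label{bound}
A_j(t)\leq C_j\ell,\qquad B_m(t)\leq C_m\ell,\qquad\text{where } C_r=\frac{(1+\kappa)^r-1}{\kappa}.
\end{equation}
Since $\lambda_k=0$, only $C_1,\dots,C_{k-1}$ matter in $H_j(t)$. Hence
\[
f_T(t)=G_T(t)\leq H_j(t)\leq C_{k-1}^2\,\ell^2=\rho_k\,(\ell/2)^2.\qedhere
\]
\end{proof}

For fixed $k$, the order $n$ of the ratio for the total cost cannot be improved within this class of mechanisms.

\begin{remark}\label{lower}
For $X=\R$, $p\in\{1,2\}$ and $n>k$, every anonymous and false-name-proof mechanism has ratio at least $(n-k)/2^p$ for the total cost. To see this, place $k+1$ individuals at $0,1,\dots,k$. One of them, say in $t$, is at distance at least $1/2$ from every facility. Replace him with $n-k$ individuals in $t$. He could have submitted their reports himself, so each of them has cost at least $2^{-p}$. The optimal total cost is at most $1$, since facilities can be placed at all the occupied points except one point different from $t$.
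\end{remark}

Theorem \ref{quadratic} also has a consequence for a model without qualities. A facility in $x$ with shortfall $c$ costs $c+(t-x)^2$, which is the squared distance between $(t,0)$ and $(x,\sqrt c)$. Taking square roots does not change the way an individual ranks configurations, so we obtain the following.

\begin{corollary}
Suppose that individuals live on a line in the Euclidean plane, that $k\geq2$ identical facilities can be placed anywhere in the plane, and that the cost of an individual is his distance from the nearest one. There is a deterministic, anonymous and false-name-proof mechanism with ratio $\sqrt{\rho_k}$ for the maximum cost.
\end{corollary}

\section{Linear transportation costs}

We now turn to linear costs, which are the usual assumption in the literature on strategy-proof location. Averaging no longer works in this case, because the average of an increasing and a decreasing distance is not the cost of using a facility. We take their maximum instead, and this leads to a better bound.

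\begin{theorem}\label{linear}
Let $X=\R$, $p=1$ and $k\geq2$. There is an anonymous and false-name-proof mechanism with ratio $2^k-2$ for the maximum cost, and hence with ratio $n(2^k-2)$ for the total cost. Its shortfalls never exceed the distance between the extreme reports.
\end{theorem}

The smallest case in which fixed qualities fail illustrates the mechanism. Let $k=3$, suppose that four reports $t_1<t_2<t_3<t_4$ leave three gaps of different lengths, and let $g$ be the smallest length. Two facilities of full quality are placed in $t_1$ and $t_4$. If the smallest gap is the first, the remaining facility is placed in $t_3$ with shortfall $g$. If it is the last, the facility is placed in $t_2$ with shortfall $g$. If it is the middle one, the facility is placed halfway between $t_2$ and $t_3$ with shortfall $g/2$. In every case both inner individuals have cost $g$, so neither gains by tipping the outcome from one case to another.

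\begin{proof}
Take $\kappa=1$ in (\ref{left}) and (\ref{right}). Define
\[
H_1=A_1,\qquad H_k=B_1,\qquad H_j=\max\{A_j,B_m\}\quad\text{for }1<j<k,
\]
and let $G_T=\min_jH_j$. Properties (P1) and (P2) follow from Lemma \ref{shadows}(i). Since $p=1$, $N$ is the Lebesgue measure. Hence all the functions $A_j$, $B_j$ and $H_j$ with $j\geq1$ are $1$-Lipschitz.

Let $T_j$ be the set of reports $t$ for which $j$ is the smallest index with $A_j(t)\leq B_{k-j}(t)$. Such an index exists because $B_0\equiv+\infty$. By this definition every $t\in T_j$ fits $j$. Moreover, at such a point,
\begin{align*}
H_i&\geq A_i\geq A_{j-1}\geq\max\{A_j,B_m\}\geq H_j &&\text{for } i<j,\\
H_i&\geq B_{k+1-i}\geq B_{m-1}\geq\max\{A_j,B_m\}\geq H_j &&\text{for } i>j.
\end{align*}
Therefore $G_T=H_j$ on $T_j$.

Suppose that $T_j\neq\emptyset$ and let $J=[\min T_j,\max T_j]$. By Lemma \ref{cohesion}, $J\subseteq S_j\cap S'_m$. Thus $A_j$ has slope $1$ and $B_m$ has slope $-1$ on $J$. Locate facility $j$ at the point $x_j$ that minimizes $H_j$ on $J$, and give it the shortfall $c_j=H_j(x_j)$. The slopes show that
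\[
H_j(t)=c_j+|t-x_j|\qquad\text{for }t\in J,
\]
and the Lipschitz property gives $H_j(t)\leq c_j+|t-x_j|$ for all $t\in\R$. Treating empty groups as in the proof of Theorem \ref{quadratic}, we obtain (P3), and Remark \ref{menu} applies. For $t\in T_j$ we also have $c_j\leq H_j(t)\leq\max T-\min T$.

The derivation of (\ref{bound}) is unchanged, now with $C_r=2^r-1$. Neither $A_k$ nor $B_k$ appears in any $H_j$. Hence every individual has cost at most $(2^{k-1}-1)\ell$, while the optimal maximum cost is $\ell/2$.
\end{proof}

\section{Two facilities beyond the line}

The previous constructions use the order of the line to decide which facility an individual should count on. With two facilities the order can be dispensed with, provided that one facility follows a designated individual. By a \emph{tree} we mean a network without cycles made of finitely many segments or half-lines, with the path distance. We write $[u,t]$ for the path from $u$ to $t$.

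\begin{theorem}\label{beyond}
Let $k=2$. There is a strategy-proof mechanism whose ratio for the maximum cost is
\begin{itemize}
\item[--] $47D$, if $X$ is the Euclidean space $\R^D$ and $p=2$;
\item[--] $6$, if $X$ is a tree and $p=1$.
\end{itemize}
It places a facility of full quality at the report of individual $1$. The shortfall of the other facility is at most the largest transportation cost between two reports.
\end{theorem}

Here the alternative available to an individual is simply the first facility, so the length of his shadow is proportional to his distance from it. As on the line, two individuals who both prefer the second facility must lie within each other's reach.

\begin{proof}
Individual $1$ has cost zero when he is truthful. Fix his report $z$, put $h(t)=d(t,z)$, and let $T$ be the set of the other reports. In each case we define a function $H$ and set $G_T=\min\{h^p,H\}$. Let
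\[
U=\{u\in T:\ H(u)<h(u)^p\}.
\]
If $U$ is empty, placing both facilities in $z$ at full quality gives (P3). Otherwise, (P3) holds as soon as we find $x\in X$ and $c\geq0$ such that
\begin{equation}\label{second}
H(t)\leq c+d(t,x)^p\quad\text{for all }t\in X,\text{ with equality on }U.
\end{equation}
In that case $c<h(u)^p$ for $u\in U$, which is the stated bound on the shortfall. Remark \ref{menu} then gives strategy-proofness for the individuals other than $1$.

For the ratio, let $R^p$ be the optimal maximum cost. All locations lie in two closed balls $Q_1\ni z$ and $Q_2$ of radius $R$. On $Q_1$ we have $h\leq2R$, so it is enough to bound $H$ on $Q_2$.

\medskip
We first consider $X=\R^D$ and $p=2$. Let $e$ range over the $2D$ coordinate vectors and their opposites, and define
\[
S_e=\bigcup_{u\in T}\,[e\cdot u,\ e\cdot u+\sqrt2\,h(u)],\qquad H(t)=\frac12\sum_eN\bigl(S_e\cap(-\infty,e\cdot t]\bigr)^2 .
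\]
Properties (P1) and (P2) hold by the argument of Lemma \ref{shadows}(i).

Take $u,w\in U$ with $h(w)\leq h(u)$, and let $g=\|w-u\|_\infty$. Using the direction $e$ with $e\cdot(w-u)=g$, we get
\[
2h(w)^2>2H(w)\geq\min\{g,\sqrt2\,h(u)\}^2 .
\]
It follows that $g<\sqrt2\,h(w)\leq\sqrt2\,h(u)$. Hence, for each $e$, all the numbers $e\cdot u$ with $u\in U$ lie in one component of $S_e$. Let $a_e$ be its left endpoint. The argument of Lemma \ref{shadows}(iii) gives
\[
H(t)\leq\frac12\sum_e\Bigl(N\bigl(S_e\cap(-\infty,a_e]\bigr)^2+(e\cdot t-a_e)^2\Bigr),
\]
with equality on $U$. The right-hand side is a nonnegative quadratic polynomial with leading part $\|t\|^2$. It therefore has the form $c+\|t-x\|^2$ with $c\geq0$, which proves (\ref{second}).

Now let $t\in Q_2$. In each direction $e$, the shadows of the reports in $Q_1$ lie in an interval of length $2R+2\sqrt2R$. The shadows of the reports in $Q_2$ meet $(-\infty,e\cdot t]$ only in $[e\cdot t-2R,\,e\cdot t]$. Since $N$ is at most the total length,
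\[
H(t)\leq D(4+2\sqrt2)^2R^2\leq47DR^2 .
\]

\medskip
We next consider a tree and $p=1$. Say that a point $s$ is \emph{shaded for} $t$ if there is $u\in T$ with $s\in[u,t]$ and $d(u,s)\leq h(u)$. Let $\mu(y,t)$ be the length of the part of $[y,t]$ that is shaded for $t$, and define
\[
H(t)=\max_{y\in T}\mu(y,t),
\]
with $H=0$ if $T$ is empty. Adding reports can only increase $H$. A report in $t$ shades only the point $t$ for $t$, and $\mu(t,t)=0$. Thus (P1) and (P2) hold. A point outside $[t,t']$ is shaded for $t$ if and only if it is shaded for $t'$. Since $[y,t]\subseteq[y,t']\cup[t,t']$, the function $H$ is $1$-Lipschitz.

For $u,w\in U$ with $h(w)\leq h(u)$ we have
\[
h(w)>H(w)\geq\min\{d(u,w),h(u)\},
\]
so $d(u,w)<h(w)\leq h(u)$. Let $K$ be the subtree spanned by $U$ and let $t\in K$. Then $K=\bigcup_{u\in U}[u,t]$, and $d(u,t)\leq\max_{w\in U}d(u,w)\leq h(u)$ for each $u\in U$. Hence all of $K$ is shaded for $t$. Writing $y'$ for the point of $K$ nearest to $y$, we obtain
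\begin{equation}\label{cones}
H(t)=\max_{y\in T}\,\{\mu(y,y')+d(y',t)\}\qquad\text{for }t\in K.
\end{equation}
Let $x$ minimize $H$ on $K$, put $c=H(x)$, and take $t\in K$ with $t\neq x$. Some $y$ that attains the maximum in (\ref{cones}) at $x$ satisfies $x\in[y',t]$. Otherwise all the maximal terms, and hence $H$, would decrease under a small move from $x$ towards $t$. Therefore $H(t)\geq c+d(x,t)$ on $K$. The reverse inequality holds on all of $X$ by the Lipschitz property, and (\ref{second}) follows.

Finally, let $t\in Q_2$ and $y\in T$, and let $o$ be the centre of $Q_1$. Reports in $Q_2$ shade only points within $2R$ of $t$, so they contribute at most $2R$ to $\mu(y,t)$. Reports in $Q_1$ shade only points of $Q_1\cup[o,t]$ within $3R$ of $o$. They contribute at most $3R$ on $[o,t]$. The part of $[y,t]$ outside $[o,t]$ is contained in $[y,o]$, and so it meets $Q_1$ in length at most $R$. We conclude that $H(t)\leq6R$.
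\end{proof}

\section{Conclusion}

Giovanniello and Tonin (2020) showed that a fully informed planner may want facilities of unequal quality. Theorems \ref{quadratic} and \ref{linear} give an uninformed planner a different reason to want them. With three or more facilities on a line, keeping them all at full quality rules out every deterministic, anonymous and truthful mechanism with a finite ratio. Allowing qualities to fall restores a finite ratio for every number of facilities, without lotteries, individual payments or restrictions on access. Theorem \ref{beyond} removes the corresponding impossibility for two facilities on a tree.

We do not know whether the ratio for the maximum cost can be made polynomial in $k$, or independent of it. For the total cost, Remark \ref{lower} settles the order in $n$ only among anonymous false-name-proof mechanisms, and mechanisms that are merely strategy-proof might do better. The cases of three or more facilities outside the line and of privately known quality valuations also remain open.

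\appendix
\section*{Appendix}

The two lemmas hold for $p\in\{1,2\}$ and every $\kappa>0$. The first collects the properties of the functions $A_j$. By reflection, the corresponding statements hold for the functions $B_j$.

\begin{lemma}\label{shadows}
Let $j\geq1$.
\begin{itemize}
\item[(i)] $A_j(t)$ is nondecreasing in $t$ and in $T$, it depends only on $T\cap(-\infty,t)$, and $A_j\leq A_{j-1}$.
\item[(ii)] If $u\in T$ and $u<t$, then $A_j(t)\geq\min\{t-u,\ \kappa A_{j-1}(u)\}$.
\item[(iii)] If $a$ is the left endpoint of a component $J$ of $S_j$, then $A_j(t)^p\leq A_j(a)^p+|t-a|^p$ for all $t\in\R$, with equality on $J$.
\item[(iv)] If $t\in T$ and $T\cap(-\infty,t]$ is covered by $j$ intervals of length $\ell$, then $A_j(t)\leq C_j\ell$, where $C_j=((1+\kappa)^j-1)/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $l^p+l'^p\leq(l+l')^p$ for $l,l'\geq0$, the function $N$ is monotone under inclusion, and $N(E)$ is at most the total length of $E$.

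(i) Monotonicity in $t$ follows from that of $N$. The other claims follow by induction on $j$. Enlarging $T$ does not decrease $A_{j-1}$, so it enlarges $S_j$ and does not decrease $A_j$. We have $A_1\leq A_0$, and $A_j\leq A_{j-1}$ implies $S_{j+1}\subseteq S_j$, whence $A_{j+1}\leq A_j$. Finally, the shadows of the reports $u<t$ form a closed set that depends only on $T\cap(-\infty,t)$. Within $(-\infty,t]$, the other shadows can add only the point $t$. This point is either already in that set or isolated from it, so it does not change $N$.

(ii) The set $S_j\cap(-\infty,t]$ contains an interval of the stated length that starts in $u$.

(iii) For $t\leq a$ we have $A_j(t)\leq A_j(a)$. For $t\geq a$, no component of $S_j$ has points on both sides of $a$, so
\[
A_j(t)^p=A_j(a)^p+N(S_j\cap[a,t])^p .
\]
The last term is at most $(t-a)^p$, with equality if $t\in J$.

(iv) If all the reports up to $t$ lie in $[t-\ell,t]$, then $A_j(t)\leq\ell\leq C_j\ell$. This covers the case $j=1$. Otherwise let $u$ be the largest report smaller than $t-\ell$. The covering interval that contains $t$ misses $(-\infty,u]$, so $T\cap(-\infty,u]$ is covered by $j-1$ intervals. By induction, $A_{j-1}(u)\leq C_{j-1}\ell$.

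By (i), the shadows of the reports up to $u$ end no later than $u+\kappa A_{j-1}(u)$. The other shadows start no earlier than $t-\ell$. Hence $S_j\cap[u,t]$ has total length at most $\kappa A_{j-1}(u)+\ell$. Split each component of $S_j\cap(-\infty,t]$ into its parts on the left and on the right of $u$. The triangle inequality for the $p$-norm, together with $A_j(u)\leq A_{j-1}(u)$, gives
\[
A_j(t)\leq A_j(u)+\kappa A_{j-1}(u)+\ell\leq\bigl((1+\kappa)C_{j-1}+1\bigr)\ell=C_j\ell.\qedhere
\]
\end{proof}

The second lemma is the reason why one facility suffices for each group.

\begin{lemma}\label{cohesion}
If two reports $u\leq w$ both fit $j$, then $[u,w]\subseteq S_j\cap S'_m$.
\end{lemma}

\begin{proof}
Every report belongs to its own shadows, so we may assume that $g=w-u>0$. Let $\alpha=\kappa A_{j-1}(u)$ be the length of the shadow of $u$ in $S_j$, and let $\beta=\kappa B_{m-1}(w)$ be the length of the shadow of $w$ in $S'_m$. One of them may be infinite. By Lemma \ref{shadows}(ii), its reflected version and (\ref{fit}),
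\[
\min\{g,\beta\}\leq B_m(u)<\alpha\qquad\text{and}\qquad\min\{g,\alpha\}\leq A_j(w)\leq\beta .
\]
If $\alpha\leq\beta$, the first chain gives $g<\alpha$. If $\beta<\alpha$, the second gives $g\leq\beta$. In both cases $g\leq\min\{\alpha,\beta\}$, so each of the two shadows contains $[u,w]$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

Aziz, H., Mackenzie, S., Suzuki, M. (2026). Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550.

Cremer, H., de Kerchove, A.-M., Thisse, J.-F. (1985). An economic theory of public facilities in space. \emph{Mathematical Social Sciences} 9, 249--262.

Fotakis, D., Tzamos, C. (2014). On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation} 2(4).

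Fotakis, D., Tzamos, C. (2016). Strategyproof facility location for concave cost functions. \emph{Algorithmica} 76, 143--167.

Giovanniello, M.A., Tonin, S. (2020). A note on the provision of a public service of different qualities. arXiv preprint.

Gomes, R., Klumper, S., Sch\"afer, G., Schl\"oter, J. (2026). Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196.

Hartline, J.D., Roughgarden, T. (2008). Optimal mechanism design and money burning. \emph{Proceedings of the 40th ACM Symposium on Theory of Computing}.

Jia, J. (2026). Product gap mechanisms for multi-facility location. arXiv:2608.19633.

Lu, P., Sun, X., Wang, Y., Zhu, Z.A. (2010). Asymptotically optimal strategy-proof mechanisms for two-facility games. \emph{Proceedings of the 11th ACM Conference on Electronic Commerce}.

Ma, M., Xiao, M., Bai, T., Khoussainov, B. (2023). Facility location games with entrance fees. \emph{Proceedings of the 37th AAAI Conference on Artificial Intelligence}.

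Moulin, H. (1980). On strategy-proofness and single peakedness. \emph{Public Choice} 35, 437--455.

Mussa, M., Rosen, S. (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.

Nguyen, K.T., Perotin, L., Simon, B. (2026). Strategic facility location in Euclidean spaces. arXiv:2609.05132.

Procaccia, A.D., Tennenholtz, M. (2013). Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation} 1(4).

Tiebout, C.M. (1956). A pure theory of local expenditures. \emph{Journal of Political Economy} 64, 416--424.

Todo, T., Iwasaki, A., Yokoo, M. (2011). False-name-proof mechanism design without money. \emph{Proceedings of the 10th International Conference on Autonomous Agents and Multiagent Systems}.

\endgroup

\end{document}
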